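# Matrix Completion with Graph Information: A Corrected Consistency Theorem and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph regularized matrix completion uses known relationships among rows and columns through a weighted nuclear norm. Rao, Yu, Ravikumar and Dhillon stated a consistency theorem for this estimator. We show that the theorem is false as printed, so it has no proof at its literal strength. We then give a short proof of a corrected theorem for arbitrary graphs, with the usual entrywise constraint in place of their nonconvex one. It yields the published rate with an explicit graph dependent constant and no remainder term. The proof obtains restricted strong convexity from one expectation bound and Markov's inequality. It needs no covering, no peeling and no concentration inequality for suprema. The only non-elementary result it quotes is the Golden–Thompson inequality.

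## 1 Introduction

In noisy matrix completion, one observes $N$ random entries of a rank $k$ matrix $Z^\star\in\mathbb R^{m\times n}$ and estimates the rest. When the rows and columns are vertices of known graphs, Rao et al. [12] penalize the squared loss by a nuclear norm weighted by the graph Laplacians. Their main result, Theorem 2, asserts a squared error of order $k(m+n)\log(m+n)/N$.

The hard step in such a result is restricted strong convexity (RSC): the sampled entries must control the Frobenius norm of every possible error matrix at once. The standard proofs divide the matrices into shells, prove a concentration bound on each shell, and sum the failure probabilities. We keep the nuclear norm inside the supremum instead. The resulting random variable is nonnegative and has so small a mean that Markov's inequality suffices. Our contributions are these:

- We give two counterexamples to Theorem 2 of [12]. One of them applies to every estimator.
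- We give a short, self-contained proof of a corrected theorem, with explicit constants, for all graphs, dimensions and sample sizes.
- We deduce the published inequality for the corrected estimator. Its constant is universal for identity weights. For symmetric square roots of shifted Laplacians, it depends only on the maximum degree.

Section 3.1 lists the changes to the statement, including the one that we do not prove necessary.

**Related Work and Key Differences**

The proof in [12] imports its main probability estimate from Negahban and Wainwright [11], who use covering, concentration and peeling. The simplest earlier proofs we know treat the unweighted norm. Klopp [5] avoids covering by combining symmetrization and contraction with Massart's concentration inequality, peeling and matrix Bernstein. Her bound has an extra term of order $\sqrt{\log(m+n)/N}$. Wainwright [14, Chapter 10] avoids that term by using Talagrand's inequality and peeling over two norms. Liu and Weng [9] follow this route and also remove the logarithm, which we do not attempt.

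Van de Geer [13] notes that convexity can replace peeling, but still uses a deviation inequality for suprema. Koltchinskii et al. [6] avoid RSC by studying a different estimator, in which the empirical quadratic term is replaced by its mean.

We retain symmetrization and contraction [7], but only in expectation, where each takes a few lines. Contraction with an additive term appears in Meir and Zhang [10]. Localizing by a negative term inside a supremum is the idea behind offset Rademacher complexity [8]. Our noise bound is the Ahlswede–Winter argument [1], and our deterministic lemma adapts the standard nuclear norm subgradient [6, 15]. The simplification offered here is that a nuclear norm offset makes both concentration and peeling unnecessary.

## 2 The Graph-Weighted Nuclear Norm

We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ for the spectral, Frobenius, nuclear and entrywise maximum norms. Set

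$$d:=m+n,\qquad \varepsilon:=\sqrt{\frac{d\log d}{N}},\qquad s(Z):=\sqrt{mn}\,\|Z\|_\infty\ \ge\ \|Z\|_F .$$

As in [12], the graphs enter through symmetric matrices $L_w\succeq I_m$ and $L_h\succeq I_n$, typically of the form $I+\mathbf{Lap}$ for a weighted graph Laplacian $\mathbf{Lap}$. Choose square matrices $A,B$ with $AA^T=L_w^{-1}$ and $BB^T=L_h^{-1}$. Then $\|A\|,\|B\|\le1$. The regularizer is

$$\|Z\|_{\mathscr A}:=\|A^{-1}ZB^{-T}\|_* .$$

With $M=A^{-1}ZB^{-T}$, the complexity measures of [12] are

$$\alpha_g(Z):=\frac{s(M)}{\|M\|_F},\qquad \beta_g(Z):=\frac{\|M\|_*}{\|M\|_F}.$$

That paper takes $A=U_wS_w^{-1/2}$, where $L_w=U_wS_wU_w^T$ is an eigendecomposition, and likewise for $B$. We allow any choice.

Let $Z^\star$ have rank $k\ge1$, and let $M^\star:=A^{-1}Z^\star B^{-T}=U\Sigma V^T$ be a compact singular value decomposition. Define

$$\Gamma:=A^{-T}UV^TB^{-1},\qquad k_g:=\|\Gamma\|_F^2,\qquad \kappa:=\|L_w\|\,\|L_h\| .$$

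We call $k_g$ the *graph weighted rank*. Like the regularizer, it does not depend on the choice of $A,B$. Since $UV^T=A^T\Gamma B$ has squared Frobenius norm $k$,

$$k\le k_g\le\kappa k. \tag{1}$$

## 3 Statistical Consistency from Noisy Entries

The positions $(i(t),j(t))$, $1\le t\le N$, are independent and uniform on $[m]\times[n]$. The observations are

$$y_t=Z^\star_{i(t)j(t)}+\frac{\sigma}{\sqrt{mn}}\,\eta_t,$$

where the $\eta_t$ are standard Gaussians, independent of each other and of the positions. Our objective is

$$F(Z):=\frac{mn}{N}\sum_{t=1}^N\big(y_t-Z_{i(t)j(t)}\big)^2+\lambda\|Z\|_{\mathscr A},\qquad\lambda>0. \tag{2}$$

**The published claim:** In [12], the estimator $\hat Z$ minimizes (2), without the factor $mn$, over

$$\mathcal C=\Big\{Z:\alpha_g(Z)\beta_g(Z)\le\bar c_0\sqrt{N/\log d}\Big\}.$$

Let $\|Z^\star\|_F=1$ and $\alpha^\star:=\alpha_g(Z^\star)$. Theorem 2 there asserts that for any $\lambda\ge C_1\varepsilon$, with high probability,

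$$\|\hat Z-Z^\star\|_F^2\le C\alpha^{\star2}\max\{1,\sigma^2\}\frac{kd\log d}{N}+O\Big(\frac{\alpha^{\star2}}N\Big). \tag{3}$$

Our corrected version is the following.

**Theorem 1.** *Let $\lambda\ge12\sigma\varepsilon$. With probability at least $1-2/d$, every $Z$ with $F(Z)\le F(Z^\star)$ satisfies*

$$\|Z-Z^\star\|_F\le\sqrt{6k_g}\,\big(\lambda+40\,\varepsilon\,s(Z-Z^\star)\big). \tag{4}$$

*In particular, suppose $s(Z^\star)\le a$, and let $\hat Z$ minimize $F$ over the box $\{Z:s(Z)\le a\}$, or over any subset of it containing $Z^\star$. Then, on the same event,*

$$\|\hat Z-Z^\star\|_F^2\le6k_g(\lambda+80a\varepsilon)^2. \tag{5}$$

The complete proof is in Appendix A.

**Proof Sketch:** Write $\Delta=Z-Z^\star$. We combine three estimates.

- Moving from $Z^\star$ to $Z$ raises the regularizer by at least $\|\Delta\|_*-\sqrt{6k_g}\|\Delta\|_F$ (Appendix A.1).
- One exponential moment controls the sampled matrix, with either Gaussian or sign multipliers (Appendix A.2).
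- That moment and Markov's inequality show that sampling underestimates $\|\Delta\|_F^2$ by at most $20\varepsilon\,s(\Delta)\|\Delta\|_*$ (Appendix A.3).

To express the result in the parameters of [12], let $\rho$ be the largest absolute row sum of $A$ times that of $B$.

**Corollary 1.** *Let $\|Z^\star\|_F=1$, $a=\rho\sqrt\kappa\,\alpha^\star$ and $\lambda=12\max\{1,\sigma\}\varepsilon$. With probability at least $1-2/d$, every minimizer of $F$ over $\{Z:s(Z)\le a\}$ satisfies*

$$\|\hat Z-Z^\star\|_F^2\le 6(92\kappa\rho)^2\,\alpha^{\star2}\max\{1,\sigma^2\}\frac{kd\log d}{N}.$$

*If $A$ and $B$ are identities, then $\kappa=\rho=1$. If $L_w,L_h$ have the form $I+\mathbf{Lap}$ with weighted degrees at most $D$, and $A=L_w^{-1/2}$, $B=L_h^{-1/2}$, then $\rho=1$ and $\kappa\le(1+2D)^2$.*

Appendix B contains the deduction.

### 3.1 Comparison to the Published Statement

The two propositions below are proved in Appendix C. In discussing them we take $m=n\to\infty$ and $N=\lceil n^{3/2}\rceil$. The right side of (3) then tends to zero whenever $\alpha^\star$, $k$ and $\sigma$ stay bounded.

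**Spikiness in the sampling basis:** With the choice of $A,B$ in [12], $\alpha_g$ measures spikiness in the Laplacian eigenbasis. This fails to exclude the familiar unrecoverable matrix with one nonzero entry [2].

**Proposition 1.** *Let $L_w=L_h=I+\mathbf{Lap}$ for the path on $n\ge2$ vertices, with $A,B$ chosen as in [12]. Both targets $Z^\star=\pm e_1e_1^T$ have rank one, unit Frobenius norm, $\alpha^\star\le5$ and $k_g\le25$. For every estimator and every $\sigma$, one of the two targets satisfies*

$$\mathbb P\big(\|\hat Z-Z^\star\|_F\ge1\big)\ge\tfrac12\big(1-N/n^2\big).$$

Both targets lie in $\mathcal C$ for large $n$. Thus no change to the loss, the constraint or $\lambda$ can make (3) hold with universal constants.

**Scaling and rank:** Further corrections are needed even for a perfectly flat target.

**Proposition 2.** *Let $m=n$ be even, $\sigma=0$ and $\mu\ge1$. Let $L_w=L_h=I+\frac{\mu-1}{n}\mathbf{Lap}$ for the complete graph. Let $Z^\star=uu^T$, where the entries of $u$ are $\pm n^{-1/2}$ and sum to zero. Then $k=s(Z^\star)=1$ and $k_g=\mu^2$. For every sample, any minimizer of $F$ over a set whose closure contains $0$ satisfies*

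$$\|\hat Z-Z^\star\|_F\ge1-\frac1{\lambda\mu}.$$

This applies to both the box and $\mathcal C$. For $\mu=1$, the error is at least $1/2$ once $\lambda\ge2$, so the bound must depend on $\lambda$. Omitting $mn$ from (2) amounts to replacing $\lambda$ by $mn\lambda\ge C_1n^2\varepsilon\to\infty$, so the printed scaling fails too.

For $\lambda=C_1\varepsilon$ and $\mu=2/\lambda$, the squared error is at least $1/4=k_g\lambda^2/16$, while $k\lambda^2\to0$. Hence (5) is sharp up to a constant in this example, and $k_g$ cannot be replaced by $k$. The corresponding error in [12] is in its Lemma 1, which infers $\|A^{-1}\|\le1$ from $L_w\succeq I$. These two conditions hold together only when $L_w=I$.

Our threshold for $\lambda$ also displays the factor $\sigma$, which appears in equation (C.6) of [12] but not in its theorem.

**What we do not prove:** Bound (5) uses the box constraint of [5, 11] in place of $\mathcal C$. The program in [12] is described as convex, but $\mathcal C\cup\{0\}$ is closed under real scalar multiples, so it is convex only if it is a subspace. Moreover, the argument there needs $\hat Z-Z^\star\in\mathcal C$, while the constraint gives only $\hat Z\in\mathcal C$.

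Inequality (4) does apply to minimizers of $F$ over $\mathcal C$ when $Z^\star\in\mathcal C$. However, we have not bounded their entries well enough to obtain the rate (3), even for identity weights. Nor have we shown that the box is necessary.

## 4 Discussion

The published consistency theorem needs corrections to its scaling, its spikiness parameter and its dependence on the graphs. With these corrections and an entrywise constraint, its rate follows from a subgradient inequality and one matrix exponential moment. Markov's inequality gives a polynomially small failure probability for RSC, compared with an exponentially small one in [11]. The final error bounds in [5, 11] also have polynomially small failure probability. The entrywise constraint can be removed under incoherence and further assumptions [3]. We leave open whether spikiness alone suffices for this.

## References

[1] R. Ahlswede and A. Winter. Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48, 2002.

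[2] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.* 9, 2009.

[3] Y. Chen, Y. Chi, J. Fan, C. Ma and Y. Yan. Noisy matrix completion: understanding statistical guarantees for convex relaxation via nonconvex optimization. arXiv:1902.07698.

[4] S. Golden. Lower bounds for the Helmholtz function. *Phys. Rev.* 137, 1965. C. J. Thompson. Inequality with applications in statistical mechanics. *J. Math. Phys.* 6, 1965.

[5] O. Klopp. Noisy low-rank matrix completion with general sampling distribution. *Bernoulli* 20, 2014.

[6] V. Koltchinskii, K. Lounici and A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.* 39, 2011.

[7] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[8] T. Liang, A. Rakhlin and K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*, 2015.

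[9] D. Liu and H. Weng. Sharp bounds for multiple models in matrix completion. arXiv:2411.13199.

[10] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4, 2003.

[11] S. Negahban and M. Wainwright. Restricted strong convexity and weighted matrix completion: optimal bounds with noise. *JMLR* 13, 2012.

[12] N. Rao, H.-F. Yu, P. Ravikumar and I. Dhillon. Collaborative filtering with graph information: consistency and scalable methods. *NIPS*, 2015.

[13] S. van de Geer. Generic chaining and the $\ell_1$-penalty. arXiv:1205.3703.

[14] M. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

[15] G. A. Watson. Characterization of the subdifferential of some matrix norms. *Linear Algebra Appl.* 170, 1992.

## A Proof of Theorem 1

If $\varepsilon>1$, then (4) follows from $\|\Delta\|_F\le s(\Delta)$ and $k_g\ge1$. We therefore assume $\varepsilon\le1$ throughout. Put

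$$X_t:=\sqrt{mn}\,e_{i(t)}e_{j(t)}^T,\qquad\|\Delta\|_N^2:=\frac1N\sum_t\langle X_t,\Delta\rangle^2 .$$

Then $|\langle X_t,\Delta\rangle|\le s(\Delta)$ and $\mathbb E\langle X_t,\Delta\rangle^2=\|\Delta\|_F^2$.

We quote the Golden–Thompson inequality [4]: for real symmetric matrices $S,S'$ of the same size, $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$.

### A.1 Bounding the Growth of the Regularizer

**Lemma 1.** *For every $\Delta$,*

$$\|Z^\star+\Delta\|_{\mathscr A}-\|Z^\star\|_{\mathscr A}\ge\|\Delta\|_*-\sqrt{6k_g}\,\|\Delta\|_F .$$

**Proof** Let $P,Q$ be the orthogonal projections onto the column and row spaces of $Z^\star$, which are the ranges of $AU$ and $BV$. Put $\Delta_\perp=(I-P)\Delta(I-Q)$. Obtain $W$ from $\Delta_\perp$ by replacing each nonzero singular value by $1$. Then $\langle W,\Delta\rangle=\|\Delta_\perp\|_*$.

We have $U^TA^TW=0$, $WBV=0$ and $\|A^TWB\|\le1$. Therefore $\|UV^T+A^TWB\|\le1$, and duality gives

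$$\|Z^\star+\Delta\|_{\mathscr A}\ge\big\langle UV^T+A^TWB,\ M^\star+A^{-1}\Delta B^{-T}\big\rangle=\|Z^\star\|_{\mathscr A}+\langle\Gamma,\Delta\rangle+\|\Delta_\perp\|_* .$$

The matrix $\Delta-\Delta_\perp=P\Delta+(I-P)\Delta Q$ has rank at most $2k$ and Frobenius norm at most $\|\Delta\|_F$. Hence $\|\Delta_\perp\|_*\ge\|\Delta\|_*-\sqrt{2k}\|\Delta\|_F$. Finally, $\langle\Gamma,\Delta\rangle\ge-\sqrt{k_g}\|\Delta\|_F$, and $\sqrt{2k}+\sqrt{k_g}\le\sqrt{6k_g}$ by (1). ∎

### A.2 Bounding the Spectral Norm of the Noise

**Lemma 2.** *Let the $\xi_t$ be i.i.d. standard Gaussians or i.i.d. uniform signs, independent of the $X_t$. Then $G_\xi:=\frac1N\sum_t\xi_tX_t$ satisfies*

$$\mathbb E\,d^{\,\|G_\xi\|/\varepsilon}\le d^2 .$$

**Proof** Let $\theta=\varepsilon\sqrt{mn}/d\le1/2$, and define the symmetric $d\times d$ matrices

$$H_t=e_{i(t)}e_{m+j(t)}^T+e_{m+j(t)}e_{i(t)}^T,\qquad S=\theta\sum_t\xi_tH_t=\frac{\log d}{\varepsilon}\begin{pmatrix}0&G_\xi\\G_\xi^T&0\end{pmatrix}.$$

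The largest eigenvalue of $e^S$ is $d^{\|G_\xi\|/\varepsilon}$. We have $H_t^3=H_t$ and $\mathbb EH_t^2=\operatorname{diag}(I_m/m,\,I_n/n)\preceq\frac d{mn}I$. Also, $\xi_t$ is symmetric and $\mathbb E\cosh(\theta\xi_t)\le e^{\theta^2/2}\le1+\theta^2$. Thus

$$\mathbb Ee^{\theta\xi_tH_t}=I+\big(\mathbb E\cosh(\theta\xi_t)-1\big)\mathbb EH_t^2\preceq\Big(1+\frac{\theta^2d}{mn}\Big)I=\Big(1+\frac{\log d}N\Big)I .$$

Remove the independent summands of $S$ one at a time by Golden–Thompson. This gives $\mathbb E\operatorname{tr}e^S\le d\,(1+\frac{\log d}N)^N\le d^2$. ∎

### A.3 Restricted Strong Convexity from a First Moment

**Lemma 3.** *With probability at least $1-1/d$, every $\Delta\in\mathbb R^{m\times n}$ satisfies*

$$\|\Delta\|_F^2\le\|\Delta\|_N^2+20\,\varepsilon\,s(\Delta)\|\Delta\|_* . \tag{6}$$

**Proof** All suprema are over $K=\{\Delta:s(\Delta)\le1\}$. Define

$$T:=\sup_\Delta\Big[\|\Delta\|_F^2-\|\Delta\|_N^2-18\varepsilon\|\Delta\|_*\Big].$$

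Since $0\in K$, we have $T\ge0$. If (6) fails for some $\Delta$, rescale it so that $s(\Delta)=1$. Then $\|\Delta\|_*\ge\|\Delta\|_\infty=(mn)^{-1/2}\ge2/d$, so $T>2\varepsilon\|\Delta\|_*\ge4\varepsilon/d$. By Markov's inequality, it suffices to prove $\mathbb ET\le4\varepsilon/d^2$.

*Symmetrization.* Let $(X_t')$ be an independent copy of $(X_t)$, and let the $\xi_t$ be independent uniform signs. Apply Jensen's inequality, exchange $X_t$ and $X_t'$ whenever $\xi_t=-1$, and split the supremum:

$$\begin{aligned}\mathbb ET&\le\mathbb E\sup_\Delta\Big[\frac1N\sum_t\xi_t\big(\langle X_t',\Delta\rangle^2-\langle X_t,\Delta\rangle^2\big)-18\varepsilon\|\Delta\|_*\Big]\\&\le2\,\mathbb E\sup_\Delta\Big[\frac1N\sum_t\xi_t\langle X_t,\Delta\rangle^2-9\varepsilon\|\Delta\|_*\Big].\end{aligned}\tag{7}$$

*Contraction.* For bounded $h:K\to\mathbb R$, any $f:K\to[-1,1]$ and one uniform sign $\xi$,

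$$\begin{aligned}\mathbb E\sup(h+\xi f^2)&=\tfrac12\sup_{\Delta,\Delta'}\big[h(\Delta)+h(\Delta')+f(\Delta)^2-f(\Delta')^2\big]\\&\le\tfrac12\sup_{\Delta,\Delta'}\big[h(\Delta)+h(\Delta')+2|f(\Delta)-f(\Delta')|\big]=\mathbb E\sup(h+2\xi f).\end{aligned}$$

The last equality holds because symmetry in $\Delta,\Delta'$ lets us drop the absolute value. Apply this to each $\xi_t$ in (7) in turn, conditioning on all other variables. It replaces $\langle X_t,\Delta\rangle^2$ by $2\langle X_t,\Delta\rangle$.

*Conclusion.* On $K$ we have $\|\Delta\|_*\le\sqrt d\,\|\Delta\|_F\le\sqrt d$. Also, $x_+\le d^x$ for all real $x$, since $d\ge2$. Duality and Lemma 2 now give

$$\mathbb ET\le2\,\mathbb E\sup_\Delta\big[2\langle G_\xi,\Delta\rangle-9\varepsilon\|\Delta\|_*\big]\le4\varepsilon\sqrt d\;\mathbb E\Big(\frac{\|G_\xi\|}\varepsilon-\frac92\Big)_+\le4\varepsilon\sqrt d\;d^{\,2-9/2}=\frac{4\varepsilon}{d^2}.$$

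∎

### A.4 Combining the Bounds

Lemma 2 and Markov's inequality give $\mathbb P(\|G_\eta\|>3\varepsilon)\le1/d$. So, with probability at least $1-2/d$, both (6) and $2\sigma\|G_\eta\|\le\lambda/2$ hold. Work on this event, and let $\Delta=Z-Z^\star$. Expanding $F(Z)\le F(Z^\star)$ gives

$$\|\Delta\|_N^2+\lambda\big(\|Z^\star+\Delta\|_{\mathscr A}-\|Z^\star\|_{\mathscr A}\big)\le2\sigma\langle G_\eta,\Delta\rangle\le\frac\lambda2\|\Delta\|_* .$$

By Lemma 1,

$$\|\Delta\|_N^2+\frac\lambda2\|\Delta\|_*\le\lambda\sqrt{6k_g}\,\|\Delta\|_F .$$

Each term on the left is at most the right side. Substituting these two bounds into (6) yields

$$\|\Delta\|_F^2\le\sqrt{6k_g}\,\big(\lambda+40\varepsilon\,s(\Delta)\big)\|\Delta\|_F ,$$

which proves (4). The constrained minimizer has $F(\hat Z)\le F(Z^\star)$ and $s(\hat Z-Z^\star)\le2a$, which gives (5). ∎

## B Proof of Corollary 1

Since $Z^\star=AM^\star B^T$ and $\|M^\star\|_F\le\sqrt\kappa$,

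$$1\le s(Z^\star)\le\rho\,s(M^\star)=\rho\,\alpha^\star\|M^\star\|_F\le a .$$

Thus $Z^\star$ is feasible, and $\lambda+80a\varepsilon\le92a\max\{1,\sigma\}\varepsilon$. The error bound follows from (5) and (1).

For a graph with nonnegative edge weights, the heat kernels $e^{-t\,\mathbf{Lap}}$ are stochastic matrices. So is their average

$$(I+\mathbf{Lap})^{-1/2}=\int_0^\infty\frac{e^{-t}}{\sqrt{\pi t}}\,e^{-t\,\mathbf{Lap}}\,dt .$$

Hence $\rho=1$ for symmetric square roots. Gershgorin's theorem gives $\|I+\mathbf{Lap}\|\le1+2D$, which bounds $\kappa$. ∎

## C Proofs of the Counterexamples

**Proof of Proposition 1** The eigenvalues of $L_w$ are $3-2\cos(\pi l/n)\in[1,5)$ for $0\le l<n$, and they are distinct. Up to sign, the unit eigenvectors have entries $n^{-1/2}$ for $l=0$ and $\sqrt{2/n}\cos(\pi l(i-\frac12)/n)$ otherwise. Therefore $v=A^{-1}e_1=S_w^{1/2}U_w^Te_1$ satisfies

$$\|v\|_\infty^2\le10/n,\qquad\|v\|_2^2=(L_w)_{11}=2 .$$

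The same holds for $B^{-1}e_1$. Thus $\alpha^\star\le n\cdot(10/n)/2=5$, and $k_g\le25$ by (1).

With probability at least $1-N/n^2$, position $(1,1)$ is never sampled. Conditionally on this event, the data have the same law under both targets. The targets are at distance $2$, so every output is at distance at least $1$ from one of them. For one of the targets, this occurs with conditional probability at least $1/2$. ∎

**Proof of Proposition 2** Neither $F$ nor $k_g$ depends on the choice of $A,B$, so take $A=B=L_w^{-1/2}$. Since $L_wu=\mu u$, we get $\Gamma=\mu uu^T$ and $k_g=\mu^2$.

Every observation equals $\pm1/n$, so $F(0)=1$. By minimality and continuity, $\lambda\|\hat Z\|_{\mathscr A}\le F(\hat Z)\le1$. Consequently,

$$\mu\,u^T\hat Zu=u^TL_w^{1/2}\hat ZL_h^{1/2}u\le\|\hat Z\|_{\mathscr A}\le1/\lambda .$$

It follows that $\|\hat Z-Z^\star\|_F\ge u^T(Z^\star-\hat Z)u\ge1-1/(\lambda\mu)$. ∎
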